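# The Cost of a Teacher Is Its Capacity to Memorize

Claude

*Autonomous unpublished manuscript*

## Abstract

In the semiparametric analysis of knowledge distillation, a student pays for the estimation error of its teacher. Even after cross-fitting and loss correction, the charge is the squared critical radius of the teacher class. We show that the true cost is governed by a different quantity, the *memorization capacity* $M$ of the class. It measures how well the class can fit individual random labels without moving its other predictions. Up to logarithms, $M$ never exceeds the squared critical radius of a convex class, and it can vanish for classes that are barely learnable.

For every teacher class and every set of inputs, we construct soft labels with bias $\tilde O(M)$ on which any convex student attains its own oracle rate, up to that bias. Conversely, for every symmetric convex class, all bounded soft labels built from a polylogarithmically smaller sample have bias $\tilde\Omega(M^2)$. Both exponents are attained. For kernel, Lipschitz and linear classes, a refinement of $M$ gives upper and lower bounds that match up to logarithms.

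## 1 Introduction

Knowledge distillation (KD) fits a small student to the class probabilities of a large teacher (Buciluǎ et al., 2006; Hinton et al., 2015). Dao et al. (2021) analyzed it as a semiparametric problem whose nuisance is the Bayes probability function. The usual distillation losses are nonlinear in this nuisance, so both the bias and the noise of the teacher bias the student.

In their analysis, the root error of vanilla KD depends on the critical radius $\delta_n$ of the teacher class. Cross-fitting and orthogonal loss correction reduce the teacher's contribution, at best, to its mean squared error, which is of order $\delta_n^2$. A small student is then guaranteed its parametric rate if the teacher converges at rate $n^{-1/4}$. This is the familiar requirement of double machine learning (Chernozhukov et al., 2018; Foster and Syrgkanis, 2023).

These guarantees leave open what a given teacher class *must* cost its students. We show that the answer depends on how much the class can memorize, and can be far below its estimation error.

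In Sec. 3 we define the memorization capacity $M$. For every symmetric convex class, we prove that the least achievable bias of soft labels lies between $M^2$ and $M$, up to logarithmic factors in the bias and the sample size. For classes of type 2 we determine this bias up to the same factors. In Sec. 4 we construct the labels. They are computed once, without knowledge of the student, and need no unlabeled data, no convexity of the teacher class and no assumption on the inputs. In Sec. 5 we obtain polynomial improvements for smooth, kernel and two-layer teachers. For example, a kernel teacher of norm $R$ costs $\tilde O(R^2/n)$, although its mean squared error can be of order $R/\sqrt n$.

**Related work.** Menon et al. (2021) viewed the teacher as a proxy for the Bayes probabilities. Xie et al. (2026) study the effect of distillation on optimization.

If a nuisance estimate is known only through its error, first-order correction is optimal for several standard functionals (Balakrishnan et al., 2023). Gu et al. (2026) and Gu (2026) allow access to a generic nuisance class in the partial linear model. Their stochastic remainder is $\delta_n^2$, which they show is unimprovable for sparse linear classes. That is a worst case over classes, whereas our bounds hold class by class.

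Remainders below $\delta_n^2$ are known for linear sieves and smoothness classes, mainly for quadratic and bilinear functionals (Donald and Newey, 1994; Robins et al., 2008; Wang et al., 2008; Newey and Robins, 2018; Kline et al., 2020). We borrow the use of independent nuisance fits from this literature, and Taylor expansion in products of independent estimates from Koltchinskii and Li (2023). Our treatment of type 2 classes follows the idea of Donoho et al. (1990) for quadratically convex sets. The definition of $M$ combines the random label test of Zhang et al. (2017) with the self-influence notion of memorization of Feldman and Zhang (2020). To our knowledge, $M$, its duality with linear smoothing, and the resulting bounds for general classes are new.

## 2 Distillation Background

We condition on arbitrary inputs $x_1,\dots,x_n$ and identify functions with their values on these inputs. The labels $y_i\in\{0,1\}$ are independent with Bayes probabilities $p_i\in[\kappa,1-\kappa]$. A *teacher class* is a compact set $\mathcal P\subset[\kappa,1-\kappa]^n$ containing $p$. We call it *symmetric convex* if $\mathcal P=\bar p+K$ with $K=-K$ convex.

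**Distillation losses.** Given soft labels $\tilde y\in\mathbb R^n$, a student with class $\mathcal F$ computes
$$\hat f=\arg\min_{f\in\mathcal F}\ \frac1n\sum_{i=1}^n\big(\Psi(f(x_i))-\tilde y_if(x_i)\big).$$
Its target $f_0$ is the minimizer for the ideal labels $\phi(p)=(\phi(p_i))_i$. This form covers the two standard losses.

- The squared error logit (SEL) loss (Ba and Caruana, 2014) has $\Psi(f)=f^2/2$ and $\phi=\log$. It separates across classes, so multiclass problems can be treated one class at a time.
- The binary annealed cross-entropy (ACE) loss has $\Psi(f)=\beta^{-1}\log(1+e^{\beta f})$ and $\phi(u)=u^\beta/(u^\beta+(1-u)^\beta)$.

Both maps $\phi$ are real analytic. We assume only that, for some $A\ge1$,
$$|\phi^{(j)}(u)|\le j!\,A^{j+1}\quad\text{for all } j\ge0\text{ and }u\in J\triangleq[\kappa/2,1-\kappa/2].$$

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|v\|_n=|v|/\sqrt n$, and $g$ for a standard Gaussian vector. For $V\subset\mathbb R^n$, let
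$$\mathcal G(V)=\tfrac1n\mathbb E\sup_{v\in V}|\langle g,v\rangle|,\qquad \|V\|_\infty=\sup_{v\in V}\|v\|_\infty.$$
The *critical radius* $\delta_n$ of a convex class $\mathcal P$ is the infimum of the $\delta>0$ with $\mathcal G(\{k\in\mathcal P-\mathcal P:\|k\|_n\le\delta\})\le\delta^2$. Throughout,
$$L=\log n,\qquad \eta=L^{-5}.$$
Constants $C,c>0$ depend only on $\kappa$, $A$ and the parameters $\Lambda,\mu$ introduced below, and $n$ exceeds such a constant. The notation $\tilde O$ hides powers of $L$, which we have not optimized.

## 3 Teacher Cost as Memorization

For $S\subset[n]$, a *labeling rule* maps the labels $(y_i)_{i\in S}$ to soft labels in $[-\Lambda,\Lambda]^S$. Here $\Lambda$ is any fixed constant that is large enough in terms of $\kappa$ and $A$. The rule may know $\mathcal P$ and the inputs, and it may train any number of teachers. Define
$$\mathrm{Bias}(S)=\inf_{\text{rules}}\ \sup_{p\in\mathcal P}\ \frac1{|S|}\sum_{i\in S}\big|\mathbb E_p\tilde y_i-\phi(p_i)\big|.$$
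This is a cost that some student must pay. Under squared loss, the one-parameter student $\{tv:t\in\mathbb R\}$ with $v\in\{\pm1\}^S$ has error $|\langle v,\tilde y-\phi(p)\rangle|/|S|$. For every rule, some $p$ and $v$ make the expectation of this error at least $\mathrm{Bias}(S)$.

**Memorization capacity.** A *fit* is a measurable map $\hat p:\mathbb R^n\to\mathrm{conv}(\mathcal P)$. We run it on pure noise and define the *influence* of the $i$th label as
$$c^i=\mathbb E[g_i\,\hat p(g)]\in\mathbb R^n.$$
For a Lipschitz fit, this is the average derivative of the predictions with respect to that label.

**Definition 1 (Memorization capacity).**
$$M(\mathcal P)=\sup_{\hat p}\ \frac1n\sum_{i=1}^n\big(c^i_i-\eta\,|c^i|\big).$$

The term $c^i_i$ is the effect of a label on its own prediction. Without the penalty $\eta|c^i|$, the supremum would be the usual Gaussian complexity. With it, a label whose influence is spread evenly over $\eta^{-2}$ or more inputs contributes nothing positive. Thus $M$ counts only the noise that the class can fit locally.

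**Technical definitions.** A *smoother* is an $n\times n$ matrix $W$ whose rows have norm at most $\eta$. The *residual entropy* of $\mathcal P$ is
$$\Delta(\mathcal P)=\frac1n\inf_{W,\,\mathcal N}\Big\{\sup_{p\in\mathcal P}\min_{q\in\mathcal N}|(I-W)(p-q)|^2+\log|\mathcal N|\Big\},$$
where $W$ ranges over smoothers and $\mathcal N$ over finite subsets of $\mathbb R^n$. Taking $W=0$ gives the classical entropy bound on the teacher's mean squared error.

For a symmetric convex class, let $\|\cdot\|_K$ be the norm on the span of $K$ with unit ball $K$. Its *type 2 constant* $\tau$ is the least number such that
$$\mathbb E\Big\|\sum_jg_jk_j\Big\|_K\le\tau\Big(\sum_j\|k_j\|_K^2\Big)^{1/2}$$
for all finite families $(k_j)$.

**Theorem 1 (Teacher cost).** *For every teacher class, $\Delta(\mathcal P)\le CM(\mathcal P)$ and*
$$\mathrm{Bias}([n])\le CL^8\Big(\Delta(\mathcal P)+\frac Ln\Big).$$
*Suppose in addition that $\mathcal P$ is symmetric convex and that $|\phi''|\ge\mu>0$ on an interval containing its values. If $S$ is a uniformly random subset of $[n]$ of any size $1\le n'\le cn/L^{10}$, then*
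$$\mathbb E\,\mathrm{Bias}(S)\ge c\max\Big\{\frac{M(\mathcal P)^2}{L^2},\ \frac{\Delta(\mathcal P)}{\tau^2}\Big\}.$$

Thm. 1 is proved in App. B. If the inputs are i.i.d., then $S$ is simply an i.i.d. sample of size $n'$. The curvature condition always holds for SEL. It holds for ACE when $\beta\ne1$ and the probabilities lie in a closed interval that excludes $1/2$.

If $K$ is defined by $N$ constraints $|A_jk|\le1$, Gaussian concentration gives $\tau\le C\sqrt{\log(N+1)}$. The two bounds therefore match, up to logarithms and the additive $1/n$, whenever $N$ is polynomial in $n$. This includes linear models, balls in any reproducing kernel Hilbert space (RKHS), and Lipschitz classes on any metric space, each with symmetric bounds on its values.

**Memorization versus estimation.** The next result, proved in App. C, compares $M$ with $\delta_n^2$. It also shows that neither exponent of $M$ in Thm. 1 can be improved.

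**Proposition 2 (Comparison and sharpness).**

1. *Every convex class satisfies $M\le CL^{10}\delta_n^2$.*
2. *There is a symmetric convex class with $M=0$ and $\delta_n\ge c/L^5$.*
3. *For SEL and each $a\in[1/n,1/4]$, there are two symmetric convex classes with $ca\le M\le Ca\sqrt L$. For every nonempty $S$, the first has $\mathrm{Bias}(S)\le Ca^2$ and the second has $\mathrm{Bias}(S)\ge ca$.*

## 4 Constructing the Soft Labels

Our benchmark is the orthogonally corrected label of a perfect teacher,
$$y_i^*=\phi(p_i)+\phi'(p_i)(y_i-p_i).$$
We now build labels that every student can use in place of $y^*$. The construction takes a smoother $W$ and a finite library $\mathcal N$ of candidate teachers.

### 4.1 Removing teacher variance with replicates

A smoother determines a linear model that can be fit exactly from each of many disjoint folds. Let $m=\lceil L\rceil$ and $B=m+2$. The next lemma is proved in App. D.

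**Lemma 3 (Fold-wise linear fits).** *For every smoother $W$, there are a subspace $E$, a partition $S_1,\dots,S_B$ of $[n]$, and matrices $W_1,\dots,W_B$ with the following properties.*

- *The projector $\Pi$ onto $E^\perp$ satisfies $|\Pi k|\le2|(I-W)k|$ for all $k$.*
- *The vector $W_tk$ depends only on the coordinates of $k$ in $S_t$, and $W_te=e$ for $e\in E$.*
- *We have $\|W_t\|_{\rm op}^2\le2B$, and each row of $W_t$ has squared norm at most $18B\eta^2$.*

For $u=(u_0,\dots,u_m)$ in the convex set
$$\mathcal U=\{u:\ u_0\in J,\ |u_t-u_0|\le 1/(4A)\text{ for all }t\},$$
define
$$H(u)=\sum_{j=0}^m\frac{\phi^{(j)}(u_0)}{j!}\prod_{t=1}^j(u_t-u_0),\qquad T(y,u)=H(u)+\sum_{t=1}^m(y-u_t)\,\partial_tH(u).$$
The function $H$ is a Taylor polynomial in which each factor uses a different teacher. Teacher variance therefore does not bias it. The function $T$ adds a loss correction for each of these teachers. The procedure is as follows.

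1. Select a pilot teacher $\hat q\in\arg\min_{q\in\mathcal N}|\Pi(y-q)|$.
2. For each fold $t$, form the teacher $\hat q+W_t(y-\hat q)$.
3. For each $i$, list the predictions at $x_i$ of the $m+1$ teachers from the other folds, in fold order, as $u=(u_0,\dots,u_m)$. Set $\tilde y_i=T(y_i,u)$ if $u\in\mathcal U$, and $\tilde y_i=0$ otherwise.

**Theorem 4 (Soft label analysis).** *For any $p\in[\kappa,1-\kappa]^n$, let*
$$\Delta_p=\frac1n\Big(\min_{q\in\mathcal N}|(I-W)(p-q)|^2+\log(n|\mathcal N|)\Big).$$
*The labels are bounded by a constant depending only on $\kappa$ and $A$, and*
$$\tfrac1n\|\mathbb E\tilde y-\phi(p)\|_1\le CL^8\Delta_p.$$
*For each fixed bounded $V\subset\mathbb R^n$, with probability at least $1-1/n$,*
$$\sup_{v\in V}\frac1n\big|\langle v,\tilde y-y^*\rangle\big|\le \frac{C\,\mathcal G(V)}{L}+CL^8\,\|V\|_\infty\,\Delta_p.$$

The proof is in App. E. The theorem is an oracle inequality, so it allows misspecification. It also allows $W$ and $\mathcal N$ to be learned from separate data, for instance from the features of a pretrained network. Given a class $\mathcal P$, Thm. 1 provides a single choice with $\Delta_p\le C(M(\mathcal P)+L/n)$ for all $p\in\mathcal P$.

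### 4.2 Student analysis

**Corollary 5 (Student error).** *Let $\mathcal F$ be closed and convex, and let $\Psi$ be $\sigma$-strongly convex on its range, with $\sigma\le1$. Write $V_\delta=\{f-f_0:f\in\mathcal F,\ \|f-f_0\|_n\le\delta\}$. If*
$$\mathcal G(V_\delta)\le\delta^2\quad\text{and}\quad L^8\|V_\delta\|_\infty\Delta_p\le\delta^2,$$
*then $\|\hat f-f_0\|_n\le C\delta/\sigma$ with probability at least $1-1/n-2e^{-n\delta^2}$.*

The proof is in App. F. The first condition defines the student's own critical radius $\delta_{\mathcal F}$. For any uniformly bounded student, we may take $\delta^2$ of order $\delta_{\mathcal F}^2+L^8\Delta_p$. If $\|f-f_0\|_\infty\le\nu\|f-f_0\|_n$ on $\mathcal F$, then
$$\|\hat f-f_0\|_n\le\frac C\sigma\big(\delta_{\mathcal F}+\nu L^8\Delta_p\big).$$

No efficiency is lost to first order. Suppose the data are i.i.d. and $L^8\Delta_p=o_P(n^{-1/2})$. Thm. 4 with $V=\{\mathbf 1\}$ shows that the constant SEL student equals $n^{-1}\sum_iy_i^*+o_P(n^{-1/2})$. It therefore estimates $\mathbb E\log p(X)$ with the nonparametric efficient influence function.

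## 5 Examples

The following bounds, proved in App. G, hold for every configuration of inputs. Constants here may also depend on $d$ and $s$.

**Proposition 6 (Three teacher families).**

1. *For the unit Hölder ball of smoothness $s$ on $[0,1]^d$,*
$$\Delta(\mathcal P)\le CL\,(n\eta^2)^{-\min(1,2s/d)}.$$
2. *For any RKHS $\mathcal H$ with $\mathsf k(x,x)\le1$, there is a smoother such that, with $\mathcal N=\{0\}$ and for every $p$,*
$$\Delta_p\le\inf_{h\in\mathcal H}\Big\{2\|p-h\|_n^2+\frac{\|h\|_{\mathcal H}^2}{n\eta^2}\Big\}+\frac Ln.$$
3. *For linear combinations of halfspace indicators on $\mathbb R^d$, $d\ge2$, with total absolute weight at most $R$,*
$$M(\mathcal P)\le CL^6R\,n^{-1/2-1/(2d)}.$$

The table compares these costs with the standard bounds on the teacher's mean squared error, omitting logarithms and $1/n$ terms. The last column shows when the cost is at most $n^{-1/2}$.

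| Teacher class | Teacher error | Cost here | Parametric range, before → after |
|---|---|---|---|
| Hölder | $n^{-2s/(2s+d)}$ | $n^{-2s/d}$ | $s\ge d/2$ → $s\ge d/4$ |
| Kernel, norm $R$ | $R/\sqrt n$ | $R^2/n$ | $R\le1$ → $R\le n^{1/4}$ |
| Two-layer, norm $R$ | $R^{\frac{2d}{2d+1}}n^{-\frac{d+1}{2d+1}}$ | $Rn^{-\frac12-\frac1{2d}}$ | $R\le n^{\frac1{4d}}$ → $R\le n^{\frac1{2d}}$ |

The threshold $d/4$ is classical for quadratic functionals under conditions on the design. Here it is obtained for every analytic $\phi$ and every design.

The overfitting example of Dao et al. (2021, Prop. 3) has $s=2$ and a constant student, for which they obtain squared error $O(n^{-4/(4+d)})$. Cor. 5 gives $\tilde O(n^{-1}+n^{-8/d})$, without their assumptions on the input density.

## 6 Conclusion

We showed that the cost of a symmetric convex teacher class is governed by its capacity to memorize noise. The cost lies between $M^2$ and $M$ in general and equals the residual entropy for type 2 classes, up to logarithmic factors in the bias and the sample size. One set of soft labels delivers the upper bound to every student.

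Three questions remain. First, Prop. 2 shows that $M$ alone cannot fix the exponent, and we do not know a geometric quantity that is exact for all convex classes. Second, our lower bound is conditional on the inputs and concerns bounded labels that serve all students. Methods that exploit a random design or target a single student are outside its scope. Third, the pilot step searches a library that may be exponentially large. It is unnecessary for the Hölder and kernel families, but we give no efficient implementation in general.

## A Cited results

Besides Hoeffding's inequality and the minimax theorem, we use the following facts. Their constants are universal.

**(F1) Sudakov minoration** (Vershynin, 2018, Sec. 7.4). An $r$-separated subset of $Z\subset\mathbb R^n$ has at most $\exp(Cw^2/r^2)$ points, where $w=\mathbb E\sup_{z\in Z}\langle g,z\rangle$.

**(F2) Talagrand's comparison** (Vershynin, 2018, Thms. 8.5.5 and 8.6.1). Let $X$ be a random vector with $\|\langle v,X\rangle\|_{\psi_2}\le|Dv|$ for all $v$, where $D$ is a fixed matrix. For bounded $V$, with probability at least $1-2e^{-t^2}$,
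$$\sup_{v\in V}|\langle v,X\rangle|\le C\Big(\|D\|_{\rm op}\,n\mathcal G(V)+t\sup_{v\in V}|Dv|\Big).$$

**(F3) Pisier's inequality** (Pisier, 1989, Thm. 2.5, with John's theorem). If $k(g)$ takes values in a normed space of dimension at most $n$, then
$$\mathbb E\Big\|\sum_ig_i\,\mathbb E[g_ik(g)]\Big\|^2\le C\log^2(n+1)\,\mathbb E\|k(g)\|^2.$$

**(F4) Matrix Chernoff** (Tropp, 2012, Thm. 1.1). Let $X$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $h$, with $\mathbb EX=\lambda I$. Then $\mathbb P(\lambda_{\min}(X)\le\lambda/2)\le de^{-\lambda/(8h)}$.

## B Proof of Thm. 1: Teacher cost

### B.1 Upper bound

We first show that
$$nM(\mathcal P)=\min_W\ \mathbb E\max_{p\in\mathcal P}\langle g,(I-W)p\rangle,\tag{1}$$
where the minimum is over smoothers. If $W$ has rows $w_i$, the expectation equals
$$\sup_{\hat p}\mathbb E\langle g,(I-W)\hat p(g)\rangle=\sup_{\hat p}\sum_i\langle e_i-w_i,c^i\rangle.$$
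The attainable tuples $(c^1,\dots,c^n)$ form a bounded convex set, and the smoothers form a compact convex set. We may therefore exchange the minimum and the supremum. Minimizing over each $|w_i|\le\eta$ gives $\sum_i(c^i_i-\eta|c^i|)$, which proves (1).

Let $W$ attain (1). If $M=0$, then $(I-W)\mathcal P$ is a single point and $\Delta=0$. Otherwise take a maximal $\sqrt{nM}$-separated subset of $(I-W)\mathcal P$, and let $\mathcal N$ contain one preimage of each of its points. By (F1), $\log|\mathcal N|\le CnM$. Hence $\Delta\le CM$.

The bound on $\mathrm{Bias}([n])$ follows from Thm. 4, applied to a pair $(W,\mathcal N)$ within $L/n$ of the infimum that defines $\Delta$.

### B.2 A lower bound from Gaussian priors

**Lemma 7 (Gaussian priors).** *Assume the hypotheses of the second part of Thm. 1. Let $\theta=Qg$ satisfy $\mathbb E\|\theta\|_K\le1$, and set*
$$a_i=\min_{|w|\le\eta}|Q^\top(e_i-w)|=\max_{|u|\le1}\big((Qu)_i-\eta|Qu|\big).$$
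*Then $\mathbb E\,\mathrm{Bias}(S)\ge\frac cn\sum_ia_i^2$.*

**Proof.** The two expressions for $a_i$ agree by the minimax theorem. Fix $i$ with $a_i>0$, take a unit maximizer $u$, and put $h=Qu$. Then $h_i\ge a_i$ and $|h|\le h_i/\eta$.

Let $c_0=\min\{1/2,(\mu\kappa/\Lambda)^2/200\}$, and suppose $n'\le c_0\eta^2n$. Write $\varrho^2=\sum_{j\in S\setminus\{i\}}h_j^2$, and call $i$ *isolated* if $i\in S$ and $\varrho^2\le2c_0h_i^2$. We have
$$\mathbb E[\varrho^2\mid i\in S]\le\frac{n'}{n}|h|^2\le c_0h_i^2.$$
So $i$ is isolated with probability at least $n'/(2n)$. Fix such an $S$ and any labeling rule.

Decompose $\theta=\theta'+Zh$, where $Z=\langle u,g\rangle$ is independent of $\theta'$. Jensen's inequality gives $\mathbb E\|\theta'\|_K\le1$ and $\|h\|_K\le1/\mathbb E|Z|<2$. With probability at least $1/2$ we have $\|\theta'\|_K\le2$, and then
$$p(t)=\bar p+(\theta'+th)/4\in\mathcal P\quad\text{for }|t|\le1.$$
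Let $F(t)=\mathbb E_{p(t)}\tilde y_i-\phi(p_i(t))$ and $\chi_j=(y_j-p_j)/(p_j(1-p_j))$. The likelihood is affine in each $p_j$, so
$$16F''(t)=\mathbb E_{p(t)}\Big[\tilde y_i\sum_{j\ne l\in S}h_jh_l\chi_j\chi_l\Big]-h_i^2\phi''(p_i(t)).$$
The products $\chi_j\chi_l$ are orthogonal for distinct unordered pairs, and $\varrho\le h_i$. By Cauchy–Schwarz, the first term has magnitude at most
$$\frac{\sqrt2\,\Lambda}{\kappa(1-\kappa)}\sqrt{2h_i^2\varrho^2+\varrho^4}\le\frac{5\Lambda h_i\varrho}{\kappa}\le\frac{\mu h_i^2}2.$$
Thus $F''$ has constant sign and $|F''|\ge\mu a_i^2/32$. For $|t|\le1/3$ it follows that
$$|F(t-\tfrac23)-2F(t)+F(t+\tfrac23)|\ge\mu a_i^2/72.$$
Integrating over $t$ gives $\int_{-1}^1|F|\ge ca_i^2$.

The density of $Z$ is bounded below on $[-1,1]$. Therefore, with $p=\bar p+\theta/4$,
$$\mathbb E_\theta\big[\mathbf 1\{p\in\mathcal P\}\,|\mathbb E_p\tilde y_i-\phi(p_i)|\big]\ge ca_i^2.$$
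The law of $p$ does not depend on $i$. Summing over isolated indices shows that $n'\,\mathrm{Bias}(S)\ge c\sum_{i\text{ isolated}}a_i^2$. Averaging over $S$ completes the proof. ∎

### B.3 Two choices of prior

**Memorization.** Let $c^1,\dots,c^n$ be the influences of any fit. Apply (F3) to $k(g)=\hat p(g)-\bar p\in K$. It shows that the matrix $Q$ with columns $c^i/(CL)$ satisfies $\mathbb E\|Qg\|_K\le1$. Taking $u=e_i$ or $u=0$ gives
$$a_i\ge\frac{(c^i_i-\eta|c^i|)_+}{CL}.$$
Lemma 7, Cauchy–Schwarz and a supremum over fits yield $\mathbb E\,\mathrm{Bias}(S)\ge cM^2/L^2$.

**Residual entropy.** Take $\mathcal N=\{\bar p\}$, and let $\mathcal C$ be the convex hull of $\{kk^\top:k\in K\}$. The minimax theorem gives
$$n\Delta\le\min_W\max_{k\in K}|(I-W)k|^2=\max_{\Sigma\in\mathcal C}\sum_i\min_{|w|\le\eta}(e_i-w)^\top\Sigma(e_i-w).$$
Write a maximizer as a finite convex combination $\sum_j\lambda_jk_jk_j^\top$. Let $Q$ have columns $\sqrt{\lambda_j}\,k_j/\tau$. Then $\mathbb E\|Qg\|_K\le1$ and $\sum_ia_i^2\ge n\Delta/\tau^2$. Lemma 7 gives the remaining claim. ∎

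## C Proof of Prop. 2: Comparison and sharpness

**Part 1.** Let $K=\mathcal P-\mathcal P$, and let $\delta$ satisfy the inequality that defines $\delta_n$. Put
$$Z=\sup\{\langle g,k\rangle:k\in K,\ |k|\le\sqrt n\,\delta\}.$$
Since $Z$ is a seminorm of a Gaussian vector, $(\mathbb EZ^2)^{1/2}\le C\,\mathbb EZ\le Cn\delta^2$.

Given a fit, set $I_+=\{i:c^i_i>\eta|c^i|\}$, $b=\sum_{i\in I_+}c^i_i$ and $\theta=\sum_{i\in I_+}g_ic^i$. By (F3) and Jensen's inequality, $\mathbb E\|\theta\|_K^2\le CL^2$. Since $c^i_i\le1$, we also have $\mathbb E|\theta|^2\le b/\eta^2$. Hence
$$b=\mathbb E\langle g,\theta\rangle\le\mathbb E\Big[Z\Big(\|\theta\|_K+\frac{|\theta|}{\sqrt n\,\delta}\Big)\Big]\le Cn\delta^2L+\frac{C\delta\sqrt{nb}}{\eta}.$$
This gives $b\le Cn\delta^2/\eta^2$, and $b$ bounds $\sum_i(c^i_i-\eta|c^i|)$.

**Part 2.** Split $[n]$ into blocks with sizes between $\lceil\eta^{-2}\rceil$ and $2\lceil\eta^{-2}\rceil$. Let $\mathcal P$ consist of the vectors in $[1/4,3/4]^n$ that are constant on blocks. Block averaging is a smoother that fixes $\mathcal P$, so $M=0$ by (1).

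For $\delta\le1/2$, let $k$ equal $\pm\delta$ on each block, according to the sign of the block sum of $g$. This shows that the localized complexity is at least $c\delta\eta$. Thus $\delta_n\ge c\eta$.

**Part 3.** Take the classes centered at $\frac12\mathbf 1$ with
$$K_1=[-a,a]^n\ \subset\ K_2=\{k:\|k\|_\infty\le1/4,\ \|k\|_1\le an\}.$$
The fit $\frac12\mathbf 1+a\,\mathrm{sign}(g)$ gives $M\ge ca$ for both. Taking $W=0$ in (1) gives $M\le a\,\mathbb E\|g\|_\infty\le Ca\sqrt L$.

For $K_1$, the label $\phi(\frac12)+\phi'(\frac12)(y_i-\frac12)$ has bias at most $Ca^2$.

For $K_2$, draw the $k_j$ independently, equal to each of $\pm1/4$ with probability $a$ and to $0$ otherwise. Fix $i\in S$. With probability at least $1/3$, at most $3an$ other coordinates are nonzero. In that case all three values of $k_i$ give members of $K_2$.

For any rule, $\mathbb E_p\tilde y_i$ is affine in $p_i$. Its distance from $\log p_i$ is therefore at least $c$ at one of the three values. Each value has probability at least $a$. Summing over $i\in S$ gives $\mathrm{Bias}(S)\ge ca$. ∎

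## D Proof of Lemma 3: Fold-wise linear fits

Let $P$ project onto the eigenvectors of $WW^\top$ with eigenvalue greater than $1/4$, and let $R=(I-P)W$. Then
$$\|R\|_{\rm op}\le\tfrac12,\qquad RR^\top\preceq WW^\top,\qquad P\preceq4WW^\top.$$
In particular, the rows of $R$ and $P$ have norms at most $\eta$ and $2\eta$, respectively.

Let $E$ be the kernel of $(I-P)(I-W)$. Each $e\in E$ satisfies $e=Pe+Re$, so $|e_i|\le3\eta|e|$ for all $i$.

Given $k$, set $r=(I-R)^{-1}(I-P)(I-W)k$. By the Neumann series, $r$ lies in the range of $I-P$. Therefore
$$(I-P)(I-W)r=r-Rr=(I-P)(I-W)k.$$
Thus $k-r\in E$, and $|\Pi k|\le|r|\le2|(I-W)k|$.

If $E=\{0\}$, take any partition and $W_t=0$. Otherwise let the columns of $U$ be an orthonormal basis of $E$. Its rows have squared norm at most $9\eta^2$. Assign each index independently to a uniformly random fold, and let $D_t$ be the diagonal indicator matrix of $S_t$.

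By (F4), $U^\top D_tU\succeq I/(2B)$ for all $t$, except with probability at most $nBe^{-1/(72B\eta^2)}<1$. Fix such a partition and define
$$W_t=U(U^\top D_tU)^{-1}U^\top D_t.$$
Then $W_tU=U$ and $W_tW_t^\top\preceq2B\,UU^\top$. These give the remaining claims. ∎

## E Proof of Thm. 4: Soft label analysis

Write $\xi=y-p$ and $\epsilon=L^{-3}$.

**Step 1: Derivatives.** For $r\le3$, the absolute values of all $r$th order partial derivatives of $H$ sum to at most $C$ on $\mathcal U$. Indeed, the $j$th summand of $H$ is bounded by $A4^{-j}$. Differentiating its coefficient multiplies this bound by at most $(j+3)A$. Each of its $j$ linear factors has two nonzero partial derivatives, and taking one multiplies the bound by $4A$. The total is at most
$$\sum_{j\ge0}A\,4^{-j}\big((9j+3)A\big)^r\le C.$$
In particular $|\tilde y_i|\le C$.

The function $T$ is affine in $y$ and in each of $u_1,\dots,u_m$ separately. For $t\ge1$,
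$$\partial_tT(y,u)=\sum_{s\ge1,\,s\ne t}(y-u_s)\,\partial_t\partial_sH(u),\qquad \partial_yT(y,u)=\sum_{s\ge1}\partial_sH(u).$$
The cube $\{u:\|u-p_i\mathbf 1\|_\infty\le2\epsilon\}$ lies in $\mathcal U$. On this cube, the functions
$$u\mapsto\partial_tT(p_i,u)\quad\text{and}\quad u\mapsto\partial_yT(p_i,u)-\phi'(p_i)\tag{2}$$
vanish at $p_i\mathbf 1$ and are $C$-Lipschitz in the maximum norm.

**Step 2: A good event.** Let $q^*$ minimize $|\Pi(q-p)|$ over $\mathcal N$. Lemma 3 gives $|\Pi(q^*-p)|^2\le4n\Delta_p$. The definition of $\hat q$ implies
$$|\Pi(\hat q-p)|^2\le|\Pi(q^*-p)|^2+2\langle\xi,\Pi(\hat q-q^*)\rangle.$$
By Hoeffding's inequality, with probability at least $1-n^{-2}$, every $q\in\mathcal N$ satisfies
$$\langle\xi,\Pi(q-q^*)\rangle\le|\Pi(q-q^*)|\sqrt{\log(n|\mathcal N|)}.$$
In that case $\hat q$ belongs to the deterministic set
$$\mathcal N_0=\{q\in\mathcal N:|\Pi(q-p)|^2\le Cn\Delta_p\}.$$

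Let $z^t=W_t\xi$, which depends only on the labels in fold $t$. Lemma 3 and Hoeffding's inequality give $\mathbb P(|z^t_i|>\epsilon)\le2e^{-L^4/(9B)}$. So the event
$$\mathcal E=\Big\{\hat q\in\mathcal N_0,\ \max_{t,i}|z^t_i|\le\epsilon\Big\}$$
has probability at least $1-2n^{-2}$.

**Step 3: Expansion for a fixed pilot.** Fix $q\in\mathcal N_0$, and let $\tilde y(q)$ be the labels built with $q$ in place of $\hat q$. Teacher $t$ then equals $p+b^t+z^t$, where
$$b^t=(I-W_t)(q-p)=(I-W_t)\Pi(q-p)$$
is deterministic. With $\bar b_i=\max_t|b^t_i|$, Lemma 3 gives
$$|\bar b|^2\le\sum_t|b^t|^2\le CL^2\,n\Delta_p.\tag{3}$$

Fix $i$, renumber the other folds as $0,\dots,m$, and set $z_i^{m+1}=\xi_i$. The predictions at $x_i$ are $u_t=p_i+b^t_i+z^t_i$. Let $u^{[t]}$ be this vector with $z_i^{t+1},\dots,z_i^m$ replaced by zero. If $\bar b_i\le\epsilon$, define
$$\alpha^t_i(q)=\partial_tT(p_i,u^{[t-1]})\quad(1\le t\le m),\qquad \alpha_i^{m+1}(q)=\partial_yT(p_i,u^{[m]})-\phi'(p_i),$$
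with the convention that $\alpha^t_i(q)=0$ unless $|z_i^0|,\dots,|z_i^{t-1}|\le\epsilon$.

For every $i$, let $\mathring\alpha^t_i$ be the same quantity with all $b^t$ replaced by zero. It does not depend on $q$. If $\bar b_i>\epsilon$, put $\alpha^t_i(q)=\mathring\alpha^t_i$. These coefficients depend only on folds $0,\dots,t-1$, and (2) gives
$$|\mathring\alpha^t_i|\le C\epsilon,\qquad|\alpha^t_i(q)-\mathring\alpha^t_i|\le C\min(\bar b_i,\epsilon).\tag{4}$$

Suppose that $\mathcal E$ holds and $\bar b_i\le\epsilon$. Since $T$ is separately affine, telescoping yields the exact identity
$$\tilde y_i(q)=T(p_i,u^{[0]})+\phi'(p_i)\xi_i+\sum_{t=1}^{m+1}\alpha^t_i(q)z^t_i.$$
The first term is the first-order Taylor approximation of $H(u_0,p_i,\dots,p_i)$ about $u^{[0]}$. By Step 1, it differs from that value by at most $C\bar b_i^2$. In turn, $H(u_0,p_i,\dots,p_i)$ is the degree $m$ Taylor approximation of $\phi(p_i)$ about $u_0$. Its error is at most $A4^{-m-1}\le A/n$.

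On $\mathcal E$ we have thus obtained
$$\tilde y(q)-y^*=\zeta+r(q)+d(q),\tag{5}$$
where
$$\zeta_i=\sum_{t=1}^{m+1}\mathring\alpha^t_iz^t_i,\qquad r_i(q)=\sum_{t=1}^{m+1}\big(\alpha^t_i(q)-\mathring\alpha^t_i\big)z^t_i,$$
and $|d_i(q)|\le C(\bar b_i^2+1/n)$ whenever $\bar b_i\le\epsilon$.

If $\bar b_i>\epsilon$, then $r_i(q)=0$, while $\tilde y_i(q)$, $y_i^*$ and $\zeta_i$ are bounded by $C$ on $\mathcal E$. So $|d_i(q)|\le C\le C\bar b_i^2/\epsilon^2$. By (3),
$$\|d(q)\|_1\le CL^8\,n\Delta_p\quad\text{on }\mathcal E.\tag{6}$$

**Step 4: Concentration.** Fix $v\in\mathbb R^n$ and a fold $S'$. All $i\in S'$ use the same numbering of the other folds. Reveal those folds in order, and then reveal $S'$. In this filtration, $\sum_{i\in S'}v_i\zeta_i$ is a sum of $m+1$ martingale increments.

For $t\le m$, the increment is $\langle W_t^\top a^t,\xi\rangle$, where $a^t_i=v_i\mathring\alpha^t_i\mathbf 1\{i\in S'\}$ is already known. It is linear in the fresh labels of fold $t$. The last increment has the same form with the identity in place of $W_t$.

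By Hoeffding's lemma, Lemma 3 and (4), each increment is conditionally sub-Gaussian with variance proxy $CL\epsilon^2\sum_{i\in S'}v_i^2$. The martingale therefore has $\psi_2$ norm at most $CL\epsilon(\sum_{i\in S'}v_i^2)^{1/2}$.

Now sum over the $B$ choices of $S'$, using the triangle and Cauchy–Schwarz inequalities. The same argument applies to $r(q)$. We obtain $\mathbb E\zeta=0$ and
$$\|\langle v,\zeta\rangle\|_{\psi_2}\le CL^{3/2}\epsilon|v|,\qquad \|\langle v,r(q)\rangle\|_{\psi_2}\le CL^{3/2}\Big(\sum_iv_i^2\min(\bar b_i,\epsilon)^2\Big)^{1/2}.\tag{7}$$

**Step 5: The uniform bound.** Apply (F2) to $\zeta$ with $t^2=2L$, and use $\sup_{v\in V}|v|\le Cn\mathcal G(V)$. With probability at least $1-2n^{-2}$,
$$\sup_{v\in V}|\langle v,\zeta\rangle|\le Cn\mathcal G(V)/L.$$
Next apply (F2) to each $r(q)$ with $t^2=\log(n^2|\mathcal N|)\le2n\Delta_p$. By (3) and (7), with probability at least $1-2n^{-2}$, all $q\in\mathcal N_0$ satisfy
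$$\sup_{v\in V}|\langle v,r(q)\rangle|\le CL^{-3/2}\,n\mathcal G(V)+CL^{5/2}\|V\|_\infty\,n\Delta_p.$$
On $\mathcal E$ we may take $q=\hat q$. Combining these bounds with (5) and (6) proves the uniform claim.

**Step 6: The bias.** Fix $v\in\{\pm1\}^n$. Since $\mathbb Ey^*=\phi(p)$ and $\mathbb E\zeta=0$,
$$\langle v,\mathbb E\tilde y-\phi(p)\rangle=\mathbb E\langle v,\tilde y-y^*-\zeta\rangle.$$
The complement of $\mathcal E$ contributes at most $C$, by boundedness of the labels, (7) and Cauchy–Schwarz. By (5) and (6), the event $\mathcal E$ contributes at most
$$\mathbb E\max_{q\in\mathcal N_0}|\langle v,r(q)\rangle|+CL^8n\Delta_p.$$
The sub-Gaussian maximal inequality, (3) and (7) bound the first term by $CL^{5/2}n\Delta_p$. Maximizing over $v$ completes the proof. ∎

## F Proof of Cor. 5: Student error

Adding the optimality inequalities for $\hat f$ and $f_0$ gives
$$\sigma\|\hat f-f_0\|_n^2\le\tfrac1n\langle\hat f-f_0,\tilde y-\phi(p)\rangle.$$
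The vector $y^*-\phi(p)$ has independent, centered, bounded coordinates. Apply (F2) to it with $t=\sqrt n\,\delta$, and apply Thm. 4 to $V_\delta$. With the stated probability,
$$\sup_{v\in V_\delta}\tfrac1n|\langle v,\tilde y-\phi(p)\rangle|\le C\delta^2.$$
If $\rho=\|\hat f-f_0\|_n>\delta$, convexity gives $(\delta/\rho)(\hat f-f_0)\in V_\delta$. Hence $\sigma\rho^2\le C\rho\delta$. ∎

## G Proof of Prop. 6: Three teacher families

**Part 1.** We take $\mathcal N=\{0\}$ and assign the rows of $W$ in rounds. Let $r$ be the dimension of the space of polynomials of degree less than $s$.

Suppose $N\ge2r/\eta^2$ inputs are unassigned. Divide $[0,1]^d$ into $j^d$ equal cubes, with $j=\lfloor(N\eta^2/(2r))^{1/d}\rfloor$. Consider the orthogonal projector onto piecewise polynomials evaluated at those $N$ inputs. Its trace is at most $N\eta^2/2$, and its squared row norms equal its diagonal entries. So at least half of its rows have norm at most $\eta$. Copy these rows into $W$, padded with zeros.

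By Taylor's theorem, the copied rows contribute at most $CNj^{-2s}\le CN(N\eta^2)^{-2s/d}$ to $|(I-W)p|^2$. After at most $CL$ rounds, fewer than $2r/\eta^2$ inputs remain. Give them zero rows, at a cost of at most $1$ each. Every round, and the remainder, costs at most $Cn(n\eta^2)^{-\min(1,2s/d)}$. Summing proves the claim.

**Part 2.** We use the classical analysis of online gradient descent (Cesa-Bianchi et al., 1996). Let $\gamma=\eta^2\le1/2$ and $\mathsf k_i=\mathsf k(x_i,\cdot)$. For $p\in\mathbb R^n$, set $h_1=0$ and
$$h_{i+1}=h_i+\gamma\,(p_i-h_i(x_i))\,\mathsf k_i.$$
Then $(Wp)_i=h_i(x_i)$ defines a linear map.

Fix $i$, and put $a_{i-1}=\mathsf k_i$ and $a_{j-1}=a_j-\gamma\langle\mathsf k_j,a_j\rangle\mathsf k_j$. Unrolling the recursion gives $W_{ij}=\gamma\langle\mathsf k_j,a_j\rangle$ for $j<i$, and $W_{ij}=0$ otherwise. Since
$$\|a_j\|_{\mathcal H}^2-\|a_{j-1}\|_{\mathcal H}^2\ge\gamma\langle\mathsf k_j,a_j\rangle^2,$$
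we have $\sum_jW_{ij}^2\le\gamma$. So $W$ is a smoother.

For $h\in\mathcal H$, let $\rho_i=p_i-h_i(x_i)$ and $\rho_i^*=p_i-h(x_i)$. Then
$$\|h_i-h\|_{\mathcal H}^2-\|h_{i+1}-h\|_{\mathcal H}^2\ge2\gamma\rho_i(\rho_i-\rho_i^*)-\gamma^2\rho_i^2\ge\gamma\big(\rho_i^2-2(\rho_i^*)^2\big).$$
Summing over $i$ gives $|(I-W)p|^2\le2|p-h|^2+\|h\|_{\mathcal H}^2/\gamma$.

**Part 3.** Any $n$ points in $\mathbb R^d$, $d\ge2$, can be ordered so that every halfspace indicator changes value at most $Cn^{1-1/d}$ times (Chazelle and Welzl, 1989). Let $W$ average over consecutive blocks with sizes between $\lceil\eta^{-2}\rceil$ and $2\lceil\eta^{-2}\rceil$. This is a smoother.

Each indicator $h$ is constant on all but $Cn^{1-1/d}$ blocks, so $|(I-W)h|^2\le Cn^{1-1/d}/\eta^2$. There are at most $Cn^{d+1}$ distinct indicators on the inputs. By (1) and the Gaussian maximal inequality,
$$nM\le R\,\mathbb E\max_h|\langle g,(I-W)h\rangle|\le CR\sqrt L\;n^{1/2-1/(2d)}/\eta.$$
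This proves the last claim. ∎
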